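\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Uall}{\mathcal{U}_{\mathrm{all}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\halt}{\textsc{halt}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

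\title{\LARGE\bf When Passive Logs Certify Every Controller:\\
The Sample Complexity of Shielding Without a Markov Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shield learned from logs should keep every future controller safe and seldom interrupt the agents that wrote the logs. Existing certificates of this kind assume a known Markov abstraction. We remove that assumption and determine when such a shield can be learned. The environment is any member of a known finite class $\Mset$ of history-dependent environments, and the logs come from unknown, adaptively changing agents with no coverage condition. One quantity, the trap number $d$ of the class, governs the answer. From $O(d\log|\Mset|/\alpha)$ episodes we build a filter that interrupts the logging agents with probability at most $\alpha$, and behind which the risk of every controller, for every unsafe set, is known to a prescribed accuracy. For every class, $\Omega(d)$ episodes are necessary, with $d$ taken at a coarser accuracy. The same number governs active testing. Hence, if any list of controllers can be evaluated by $N$ chosen runs of its members, then $O(N\log|\Mset|/\alpha)$ passive episodes certify all controllers behind the filter. We also characterize shielding against a single unsafe set, and obtain polynomial bounds for unknown predicates and for hidden state.
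\end{abstract}

\section{Introduction}

The operator of a tool-using agent usually has a large record of what earlier agents did, and little idea of what the next one will try. A runtime filter, or shield~\cite{alshiekh}, can bridge this gap if its guarantee holds for whichever controller sits behind it.

Baheri and Wei~\cite{baheri} ask whether such a filter can be built from passive logs. They show that it can when an engineer supplies predicates that make the loop a finite Markov chain. Two difficulties remain. First, as they point out, logs can refute the Markov property but cannot confirm it. Their allowance for violations grows with the horizon, and learning the predicates is left open. Second, a filter that forbids everything is safe, so a certificate is useful only alongside a bound on how often the filter intervenes. They measure that rate but do not bound it.

Both difficulties lead to one question. For which environments do passive logs yield a filter that is certified for all controllers and leaves normal operation alone? One might expect very few, since the logging agent need not explore, while its successor may aim at exactly what the logs missed. We show that passive logs suffice whenever chosen experiments can evaluate arbitrary lists of controllers, and we identify the quantity that controls both problems.

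\noindent\textbf{Contributions.}
\begin{enumerate}
\item \emph{A filter for an arbitrary model class.} The filter limits the weighted disagreement between a fitted model and its surviving rivals. A fixed-point argument gives weights under which no controller can exploit any rival (Thm.~\ref{thm:filter}).
\item \emph{A necessary and sufficient condition.} The trap number bounds the required number of episodes from above and below, for every class (Thm.~\ref{thm:main}). A variant does so for one fixed unsafe set (Thm.~\ref{thm:one}).
\item \emph{Logs against experiments.} Passive certification and active evaluation are equivalent up to factors polynomial in $\log|\Mset|$ and the inverse tolerances (Thm.~\ref{thm:active}, Cor.~\ref{cor:equiv}).
\item \emph{Synthesis and examples.} A halving algorithm realizes the filter with a committee of models (Sec.~\ref{sec:synth}). Polynomially many episodes suffice for unknown predicates of the latest reply and for observable hidden state. Unknown predicates of the whole history can require exponentially many (Sec.~\ref{sec:ex}).
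\end{enumerate}
\noindent The Appendix contains the proofs.

\noindent\textbf{Relation to shielding and to learning with abstention.}
Data-driven shields for Markov models appear in~\cite{baheri,hamel,galesloot}. Carr \emph{et al.}~\cite{carr} shield under partial observability, given a partial model. Heck \emph{et al.}~\cite{heck} study history-dependent shields for known MDPs, and Ray~\cite{ray} studies what a gate can enforce. Halting when an ensemble disagrees is used in MOReL~\cite{morel}. Pessimistic offline learning handles rich and partially observed models~\cite{uehara,huang}, but returns one policy that competes with those the data cover.

Closest in technique are Goel \emph{et al.}~\cite{goel}, who extend PQ learning~\cite{goldwasser} to imitation. They stop a learned policy when its cumulative Hellinger distance from a few validator policies grows large, and choose the validators by exchangeability and minimax. We use the same statistic, and Sec.~\ref{sec:synth} adapts their exchangeability argument. Their rule is fitted to sample trajectories from one deployment distribution. Ours sees no deployment data and must withstand a controller that knows both the environment and the filter. This is not always feasible, which is why a characterization is needed. Table~\ref{tab:related} summarizes the comparison.

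The trap number is a relative of the star number~\cite{hanneke} and of the information ratio and decoupling coefficient~\cite{russo,zhang}. For classification, a link between abstention and active learning is due to El-Yaniv and Wiener~\cite{elyaniv}. Our active upper bound follows the estimation-to-decisions method~\cite{foster,chen}. What we claim as new is the fixed-point filter and the resulting characterization of certification from passive logs.

\begin{table*}[t]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Work & Unknown object & Data & Guarantee \\
\midrule
Baheri and Wei~\cite{baheri} & kernel on known predicates & passive logs & risk of every admissible controller \\
Hamel-De le Court \emph{et al.}~\cite{hamel} & MDP kernel & simulator & safety of every compliant policy \\
Offline learning~\cite{uehara,huang} & model in a class & passive logs & value of one output policy \\
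Goel \emph{et al.}~\cite{goel} & expert in a class & logs and deployment samples & one deployment law; stopping rate \\
\midrule
This paper & any environment in a class & passive logs & every admissible controller; stopping rate; converse \\
\bottomrule
\end{tabular}
\caption{\textbf{Closest earlier results.}}
\label{tab:related}
\end{table*}

\section{The Agent--Environment Loop Without a State Abstraction}
\label{sec:setup}

\subsection{Transcripts, controllers and shields}
There are finite sets $\Aset$ of $m$ tool calls and $\Oset$ of replies. A \emph{transcript} is a sequence $h=(a_1,o_1,\dots,a_t,o_t)$ with $t\le T$. An \emph{environment} $P$ gives a reply law $P(\cdot\mid h,a)$ for each transcript and call. A \emph{controller} $\pi$ gives a law $\pi(\cdot\mid h)$ on $\Aset\cup\{\halt\}$. An episode ends at $\halt$ or after $T$ calls. Its final transcript $\tau$ has law $P^\pi$, with expectation $\E_P^\pi$.

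Drawing a controller at random before the episode again gives a controller, and the same holds for environments. Every controller is such a mixture of deterministic ones that use only actions it uses.

\begin{assumption}[Model class]\label{ass:class}
The true environment $P$ lies in a known finite class $\Mset$.
\end{assumption}

\begin{assumption}[Passive logs]\label{ass:logs}
Episode $k=1,\dots,M$ is run by a controller $\mu_k$, which may be random and depend on the past. Given the past and $\mu_k$, the episode $\tau_k$ has law $P^{\mu_k}$. Only $\tau_1,\dots,\tau_M$ are observed.
\end{assumption}

Both assumptions hold throughout. Sec.~\ref{sec:ex} treats infinite classes by discretization. A reply may be a digest of the raw output, such as a vector of predicates, provided that what is omitted says nothing further about later replies. The setting of~\cite{baheri} is the case in which the \emph{latest} digest already suffices. We write $\bar\mu$ for the uniform mixture of $\mu_1,\dots,\mu_M$.

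A \emph{shield} $\D$ lists the calls $\D(h)\subseteq\Aset$ permitted after $h$; halting is always permitted. We write $\pi\rhd\D$ if $\pi$ uses only permitted calls, and $\pi|\D$ for $\pi$ with each forbidden call replaced by $\halt$. The \emph{intervention probability} $B^\pi(P,\D)$ is the probability that $\tau\sim P^\pi$ contains a forbidden call.

\subsection{The specification and the two sources of data}
An \emph{unsafe set} $U$ is a set of nonempty transcripts closed under extension, and the \emph{risk} is $V^\pi(P,U)=P^\pi(\tau\in U)$. Fix a nonempty collection $\Uset$ of unsafe sets. It may contain a single set, or be the collection $\Uall$ of all of them. Let $\eps,\alpha,\delta\in(0,1)$ and
\[
\beta:=\ln(2|\Mset|/\delta).
\]

\begin{definition}[Passive certification]
$M^\star(\eps,\alpha,\delta)$ is the least $M\ge1$ for which some procedure maps the logs to a shield $\F$ and numbers $\widehat V^\pi(U)$ with the following property. For every $P\in\Mset$ and every logging process, with probability at least $1-\delta$,
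\begin{gather}
|\widehat V^\pi(U)-V^\pi(P,U)|\le\eps\quad\forall\,\pi\rhd\F,\ U\in\Uset,\label{eq:acc}\\
B^{\bar\mu}(P,\F)\le\alpha.\label{eq:rate}
\end{gather}
\end{definition}

Condition~\eqref{eq:acc} asks for a certificate that is both sound and tight. It corresponds to Thm.~1 and Cor.~1 of~\cite{baheri}, which need the Markov property and, for tightness, coverage. Condition~\eqref{eq:rate} excludes the filter that forbids everything.

\begin{definition}[Active evaluation]
$N^\star(\eps,\delta)$ is the least $N\ge1$ with the following property. For every finite list $\Pi$ of controllers, some experimenter runs $N$ episodes with adaptively chosen members of $\Pi$ and then, for every $P\in\Mset$, with probability at least $1-\delta$, estimates $V^\pi(P,U)$ within $\eps$ for all $\pi\in\Pi$ and $U\in\Uset$.
\end{definition}

The experimenter knows the controllers to be judged and may run them without a shield. The passive procedure has neither advantage.

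\section{The Data-Driven Certificate and Its Sample Complexity}
\label{sec:cert}

Let $H^2(p,q)=1-\sum\sqrt{pq}$ be the squared Hellinger distance. It is jointly convex and subadditive over independent samples, and $H$ is a metric. We use the standard bounds
\begin{equation}\label{eq:std}
\TV^2\le2H^2,\qquad \E_pf\le2\E_qf+4H^2(p,q)
\end{equation}
for $0\le f\le1$. For two environments put
\begin{align*}
H^2_\pi(Q,P)&=H^2(Q^\pi,P^\pi),\\
\Delta_\pi(Q,P)&=\max_{U\in\Uset}|V^\pi(Q,U)-V^\pi(P,U)|.
\end{align*}
Note that $\Delta_\pi(Q,P)\le\TV(Q^\pi,P^\pi)$.

\subsection{The trap number}
A \emph{family} consists of a center $P\in\Mset$ and finitely many pairs $(Q_i,\pi_i)$, where $Q_i\in\Mset$, with positive weights $w_i$ summing to one. Repetitions are allowed. Its \emph{leak} is
\begin{equation}\label{eq:leak}
\eta=\sum_{i,j}w_iw_j\,H^2_{\pi_j}(Q_i,P).
\end{equation}

\begin{definition}[Trap number]
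A family is an \emph{$\eps$-trap family} if $\Delta_{\pi_i}(Q_i,P)>\eps$ for every $i$. The \emph{trap number} $d(\eps)$ is the supremum of $1/\eta$ over such families, and is $0$ if there are none.
\end{definition}

Each $Q_i$ is a trap that its own controller $\pi_i$ springs. The leak measures how much a random controller of the family reveals about an independently chosen trap. If $N$ traps are each invisible to the other $N-1$ controllers, then $d(\eps)\ge N$. Keeping only the terms of~\eqref{eq:leak} with $Q_i=Q_j$ shows that $d(\eps)\le2|\Mset|/\eps^2$. Structured classes have far smaller values (Sec.~\ref{sec:ex}).

\subsection{Estimating the environment from adaptive logs}
The \emph{disagreement} of $Q$ and $P$ along a transcript is
\[
A_{Q,P}=\sum_tH^2\big(Q(\cdot\mid h_{t-1},a_t),\,P(\cdot\mid h_{t-1},a_t)\big),
\]
where $h_{t-1}$ is the prefix before call $t$. The last term does not involve the last reply. The value $A_{Q,P}(h,a)$ that includes a proposed call $a$ is therefore known before the call is executed. We write $\bar A=\min\{1,A\}$.

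The next two lemmas are versions of standard facts about Hellinger processes~\cite{jacod} and maximum likelihood~\cite{flambe}. We prove them in the form needed here.

\begin{lemma}[Disagreement and distance]\label{lem:hell}
Let $\Prob$ and $\mathbb Q$ be laws of a finite sequence of finite-valued variables, each specified by conditional kernels. Let $A$ be the sum, along the sequence, of the squared Hellinger distances between the kernels. Then
\[
\tfrac1{12}\,\E_\Prob\bar A\le H^2(\Prob,\mathbb Q)\le12\,\E_\Prob\bar A.
\]
In particular, $H^2_\pi(Q,P)$ and $\E^\pi_P\bar A_{Q,P}$ are within a factor $12$ of each other.
\end{lemma}

Let $\Phat$ maximize the likelihood of the logged replies over $\Mset$. This requires no knowledge of the logging agents. Abbreviate $A_Q=A_{Q,\Phat}$ and set
\[
\Cset=\Big\{Q\in\Mset:\ \sum_{k=1}^MA_Q(\tau_k)\le\beta\Big\}.
\]

\begin{lemma}[Confidence set]\label{lem:conf}
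With probability at least $1-\delta$, we have $P\in\Cset$ and $\E_P^{\bar\mu}\bar A_Q\le6\beta/M$ for all $Q\in\Cset$.
\end{lemma}

\subsection{The filter}
Forbidding every call on which some member of $\Cset$ disagrees with $\Phat$ is too strict. Suppose that the first reply is uniform on $X\gg M$ values, and that each environment makes the second call harmful after one of them. Nearly every reply remains under suspicion, although the true risk is $1/X$. A worst case taken row by row, as in robust value iteration, has the same defect.

We average instead. For $w$ in the simplex over $\Cset$ and $\lambda>0$, define
\begin{equation}\label{eq:filter}
\F_{w,\lambda}(h)=\Big\{a:\ \sum_{Q\in\Cset}w_Q\,\bar A_Q(h,a)\le\lambda\Big\}.
\end{equation}
By Lemma~\ref{lem:conf}, this filter rarely interrupts the logging agents, whatever $w$ is. The danger is that the true environment has little weight and is outvoted. The next theorem shows that one choice of weights protects all members of $\Cset$ at once.

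\begin{theorem}[Fixed-point filter]\label{thm:filter}
Let $\Phat\in\Mset$ and $\emptyset\ne\Cset\subseteq\Mset$ be arbitrary, and let $\lambda=1/(12(1+d(\eps)))$. There are weights $w$ such that
\[
\Delta_\pi(Q,\Phat)\le\eps\quad\text{for all }Q\in\Cset\text{ and all }\pi\rhd\F_{w,\lambda}.
\]
\end{theorem}

\noindent\emph{Proof idea.} Suppose every $w$ leaves some model open to attack. Kakutani's theorem then gives a $w$ supported on the very models it leaves open. The attacks all obey~\eqref{eq:filter}, so each reveals little about a model drawn from $w$. Together they form a trap family with a smaller leak than $d(\eps)$ allows.

The conclusion can be checked from $\Cset$ alone. An operator who does not know $d(\eps)$ can lower $\lambda$ until some $w$ passes the check.

\subsection{The certificate and its converse}

\begin{theorem}[Certification from passive logs]\label{thm:main}
For every class $\Mset$ the following hold.

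(a) For every $\Uset$,
\[
M^\star(\eps,\alpha,\delta)\le\Big\lceil\frac{72\,(1+d(\eps))\,\beta}{\alpha}\Big\rceil.
\]
This is attained by the filter $\F$ of Thm.~\ref{thm:filter} with $\widehat V^\pi(U)=V^\pi(\Phat,U)$.

(b) For $\Uset=\Uall$, $\delta\le1/8$ and every $\theta\ge\max\{4\eps,8\alpha\}$,
\[
M^\star(\eps,\alpha,\delta)\ge\frac{\theta\,d(\theta)}{64\,\alpha}.
\]
\end{theorem}

The horizon and the numbers of calls and replies enter only through $d$ and $\beta$. For $\Uall$, $\delta\le1/8$ and $\alpha=\eps/2$, the theorem reads
\[
d(4\eps)/8\ \le\ M^\star\ \le\ \lceil144\,(1+d(\eps))\,\beta/\eps\rceil.
\]
Thus, among classes with polynomial $\ln|\Mset|$, polynomially many episodes suffice if and only if the trap number is polynomial.

To turn accuracy into safety, fix $U$. The \emph{hazard} of call $a$ after $h\notin U$ is the probability that its reply enters $U$; the hazard is zero if $h\in U$. Let $\widehat W(h,a)$ be the sum of the hazards under $\Phat$ along $(h,a)$.

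\begin{corollary}[Controller-agnostic safety]\label{cor:safe}
Let $M$ be at least the bound in Thm.~\ref{thm:main}(a). With probability at least $1-\delta$, the following hold for all $U\in\Uset$.

(i) For every shield $\D$, even one chosen from the logs, put $V^\star=\max_{\pi\rhd\D\cap\F}V^\pi(P,U)$ and $\bar V=\eps+\max_{\pi\rhd\D\cap\F}V^\pi(\Phat,U)$. Then $V^\star\le\bar V\le V^\star+2\eps$.

(ii) For $\D(h)=\{a:\widehat W(h,a)\le\eps\}$ we have $V^\star\le2\eps$ and
\[
B^{\bar\mu}(P,\D\cap\F)\le\alpha+\frac{2V^{\bar\mu}(P,U)+24\beta/M}{\eps}.
\]
\end{corollary}

\subsection{Logs against experiments}

\begin{theorem}[Active evaluation]\label{thm:active}
For every $\Mset$, every $\Uset$ and $\delta\le1/8$,
\[
\frac{d(2\eps)}{2304}\le N^\star(\eps,\delta)\le1+32\beta\max\{d(\eps/2),\eps^{-2}\}.
\]
\end{theorem}

Substituting Thms.~\ref{thm:main} and~\ref{thm:active} into each other eliminates $d$.

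\begin{corollary}[Equivalence]\label{cor:equiv}
There is an absolute constant $C$ such that, for every $\Mset$, every $\Uset$ and $\delta\le1/8$,
\[
M^\star(\eps,\alpha,\delta)\le C\,\frac{\beta}{\alpha}\,N^\star\big(\tfrac\eps2,\tfrac18\big).
\]
Conversely, for $\Uset=\Uall$,
\[
N^\star(\eps,\delta)\le C\beta\,\Big(M^\star\big(\tfrac\eps8,\tfrac\eps{16},\tfrac18\big)+\eps^{-2}\Big).
\]
\end{corollary}

No experiment is run to obtain the first inequality. It is enough that an efficient experimenter exists for each list.

\subsection{One unsafe set}
The converse in Thm.~\ref{thm:main} concerns tight certificates for all unsafe sets. Safety alone, for one fixed $U$, can be easier. If every trap issues a warning before it does harm, a shield can wait for the warning. For this weaker task, only traps that give no usable warning count.

Let $M_U(\eps)$ be the least $M\ge1$ for which some procedure returns a shield $\D$ with the following property. For every $P\in\Mset$ and every logging process, with probability at least $1-\eps$, every $\pi\rhd\D$ has risk at most $\eps$, and $B^{\bar\mu}(P,\D)\le\eps$ unless a logged episode was unsafe.

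Call a family \emph{$\eps$-silent} if every shield $\D$ satisfies
\[
\sum_iw_i\big[V^{\pi_i|\D}(Q_i,U)+B^{\pi_i}(P,\D)\big]>\eps.
\]
Let $d_U(\eps)\in[0,\infty]$ be the supremum of $1/\eta'$ over $\eps$-silent families, where $\eta'=\eta+\sum_iw_iV^{\pi_i}(P,U)$. It is $0$ if there are none.

\begin{theorem}[Safety for one unsafe set]\label{thm:one}
For every $\Mset$, every $U$ and $\eps<1/13$,
\begin{align*}
M_U(\eps)&\ge\eps\,d_U(6\eps)/4,\\
M_U(13\eps)&\le\big\lceil7200\,(1+d_U(\eps))\,\eps^{-1}\ln(2|\Mset|/\eps)\big\rceil.
\end{align*}
\end{theorem}

\section{Shield Synthesis with a Committee of Models}
\label{sec:synth}

Thm.~\ref{thm:filter} is an existence statement, and its weights may involve all of $\Cset$. At the cost of one more logarithm, the filter can be found by random sampling and needs few models at runtime.

For a multiset $S$ of models, let $\F_S$ permit $a$ after $h$ when $\sum_{Q\in S}A_Q(h,a)\le1$. This filter keeps one running sum and consults $|S|+1$ models per call. Say that $Q$ is \emph{exposed} under $S$ if $\Delta_\pi(Q,\Phat)>\eps$ for some $\pi\rhd\F_S$. Testing exposure is a planning problem in known models.

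\begin{algorithm}[t]
\caption{Committee synthesis by halving}
\label{alg:synth}
\footnotesize
\begin{algorithmic}[1]
\Require $\Phat$, $\Cset$, $\eps$, an integer $d\ge1+d(\eps)$
\State $S\gets\emptyset$; $E\gets\Cset$
\While{$E\ne\emptyset$}
  \State draw a multiset $S'$ of $52d$ independent uniform members of $E$
  \State $E'\gets\{Q\in E:\ Q\text{ is exposed under }S'\}$
  \If{$|E'|\le|E|/2$}
    \State add $S'$ to $S$; $E\gets E'$
  \EndIf
\EndWhile
\State \Return $\F_S$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Committee filter]\label{prop:synth}
Alg.~\ref{alg:synth} makes at most $4|\Cset|$ exposure tests in expectation and ends with $|S|\le52d(1+\log_2|\Cset|)$. On the event of Lemma~\ref{lem:conf}, $\F_S$ satisfies~\eqref{eq:acc} with the estimates of $\Phat$, and $B^{\bar\mu}(P,\F_S)\le6|S|\beta/M$.
\end{proposition}

This bounds the size of the deployed filter. It does not make synthesis polynomial, since $\Cset$ may be exponentially large and planning over transcripts may take time exponential in $T$.

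\section{Examples}
\label{sec:ex}

\subsection{Classes that can be certified}
The following bounds hold for $\Uall$, and hence for every $\Uset$. Part (b) uses a coverability argument~\cite{xie}. Part (c) adapts the observable-operator analysis of~\cite{jin,liu} to data that contain no exploratory actions.

\begin{proposition}[Small trap numbers]\label{prop:easy}
\leavevmode

(a) \emph{Known rows.} Suppose the components of a reply are independent given $(h,a)$, and component $j$ is drawn from row $\rho_j(h,a)$ of an unknown table with $R$ rows. The maps $\rho_j$ are known and have disjoint ranges. Then $d(\eps)\le1152R/\eps^2$.

(b) \emph{Unknown predicates.} Suppose each environment has its own map $\varphi:\Oset\to\{1,\dots,n\}$, and its reply law depends only on the call and on $\varphi$ of the preceding reply (a fixed symbol at the start). Then $d(\eps)\le24nm^2T^2/\eps^2$.

(c) \emph{Hidden state.} Suppose each environment has $n$ hidden states, a call $a$ moves the state by a stochastic matrix $K_a$, and the new state emits a reply by a stochastic matrix $O$. Suppose $O$ has a left inverse $O^-$ with $\|O^-\|_{1\to1}\le\Lambda$. Then $d(\eps)\le960nm|\Oset|^2T^2\Lambda^4/\eps^2$.
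\end{proposition}

Part (a) contains the model of~\cite{baheri} with $R=nm$, and has no dependence on $T$. It also covers $c$ Boolean predicates, each updated independently from at most $j$ known ones. There $R\le c\,2^jm$, although there are $2^c$ states.

In (b), the bound depends neither on the number of replies nor on the number of candidate maps. If $\Mset$ is formed from a library $\Phi$ of maps and a set $\mathcal K$ of reply models, these enter Thm.~\ref{thm:main} only through $\ln|\Phi|+\ln|\mathcal K|$. The abstraction is thus learned from the same logs that certify it.

In (c), the observed predicates need not be even approximately Markov. They need only carry information about the state.

For an infinite class, take a finite subclass $\Mset_0$ such that each $P$ has a $P_0\in\Mset_0$ with $\sup_\pi\TV(P^\pi,P_0^\pi)\le\zeta$. Coupling the two logs episode by episode transfers Thm.~\ref{thm:main}(a) from $P_0$ to $P$, with parameters $(\eps+\zeta,\alpha+\zeta,\delta+M\zeta)$. In (c), one member from each occupied cell of a parameter grid gives $\ln|\Mset_0|=O((n^2m+n|\Oset|)\ln(n|\Oset|T/\zeta))$. The number of episodes is then polynomial in all parameters, for any logging agent.

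\subsection{Classes that are expensive to certify}
The next bounds apply to a weak task with one unsafe set and $\alpha\le1/8$. With probability at least $7/8$, the shield must hold every controller to risk at most $1/4$ and, if the logging agent has zero risk, interrupt it with probability at most $\alpha$.

\begin{proposition}[Hard classes]\label{prop:hard}
\leavevmode

(a) There is a class of $2^T+1$ environments, each Markov in some abstraction with at most $T+2$ states, for which this task needs $M\ge2^T/(64\alpha)$.

(b) For all $m\ge7$ and $X\ge1$ there is a class with $d(\eps)\le96m/\eps^2$ and $\ln|\Mset|=X\ln m$ for which it needs $M\ge mX/(103\alpha)$.
\end{proposition}

Part (a) is the familiar combination lock. It shows that the mere existence of a small Markov abstraction is not enough. Part (b) shows that, at constant $\eps$, the product $d\ln|\Mset|/\alpha$ in Cor.~\ref{cor:safe} is necessary in general, up to the factor $\ln m$.

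\section{Conclusion and Future Work}

Certification of all controllers from passive logs needs neither a Markov abstraction nor an exploring agent. It needs a model class that cannot hide many mutually invisible traps, and this is also the condition under which experiments can evaluate arbitrary lists of controllers. The results assume that the class contains the true environment and that the recorded replies omit nothing relevant. The shields depend on the history, and the bounds concern data rather than computation. Efficient synthesis for particular classes remains open, as does a version of Prop.~\ref{prop:easy}(b) that needs no model of the replies.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Let the sequence have length $\ell$. Let $g_t$ be the $t$-th term of $A$, which is determined by the first $t-1$ variables. Let $S_t$ be the square root of the likelihood ratio $\mathbb Q/\Prob$ of the first $t$ variables. Expectations are under $\Prob$, and $a=\E\bar A$.

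We have $\E[S_t\mid\text{past}]=S_{t-1}(1-g_t)$. For any stopping time $\kappa\le\ell$, therefore,
\[
c_\kappa:=1-\E S_\kappa=\E\sum_{t\le\kappa}S_{t-1}g_t\le c_\ell=H^2.
\]
Since $\E S_\kappa^2\le1$, also $\E(1-S_\kappa)^2\le2c_\kappa$.

For the left inequality, stop when $S_t<1/2$. This happens with probability at most $4\E(1-S_\kappa)^2\le8H^2$. If it does not happen, then $A\le2\sum_tS_{t-1}g_t$. Hence $a\le10H^2$.

For the right inequality, let $\kappa$ be the first $t<\ell$ with $S_t>2$ or $g_1+\dots+g_{t+1}>1$, and $\ell$ if there is none. Then $c_\kappa\le2a$. Using $s\le2(s-1)^2$ for $s>2$,
\begin{align*}
H^2-c_\kappa&\le\E[S_\kappa;\,\kappa<\ell]\\
&\le2\,\Prob[A>1]+2\,\E(1-S_\kappa)^2\le2a+8a.
\end{align*}
For episodes, the controller's moves have the same kernel under both laws and contribute nothing to $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $L(Q)$ be the likelihood of the logged replies. At a step with squared Hellinger distance $g$, the square root of the likelihood ratio has conditional mean $1-g\le e^{-g}$. Hence
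\[
\E\Big[e^{\sum_kA_{Q,P}(\tau_k)}\sqrt{L(Q)/L(P)}\Big]\le1.
\]
With probability at least $1-\delta/2$, the bracket is at most $e^\beta$ for all $Q$. As $L(\Phat)\ge L(P)$, this gives $P\in\Cset$.

Next, let $Y_k\in[0,1]$ be a fixed function of $\tau_k$, with mean $y_k$ given the past and $\mu_k$. The conditional mean of $e^{-Y_k}$ is at most $1-(1-e^{-1})y_k\le e^{-y_k/2}$. By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\Prob\Big[\sum_ky_k>2\sum_kY_k+2u\Big]\le e^{-u}.
\end{equation}
Apply this to $Y_k=\bar A_{Q,Q'}(\tau_k)$ for all $|\Mset|^2$ pairs, with $u=2\beta$. The total failure probability is at most $\delta/2$. For $Q'=\Phat$ and $Q\in\Cset$ we obtain $M\,\E_P^{\bar\mu}\bar A_Q\le2\beta+4\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
For $Q\in\Cset$, let $Z_Q$ be the set of $w$ for which some $\pi\rhd\F_{w,\lambda}$ has $\Delta_\pi(Q,\Phat)>\eps$. Since $\Delta_\pi$ is convex under mixtures of controllers, $\pi$ may be taken deterministic. There are finitely many deterministic controllers, and for each of them $\pi\rhd\F_{w,\lambda}$ is a system of non-strict linear inequalities in $w$. So $Z_Q$ is closed.

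Suppose that the sets $Z_Q$ cover the simplex. Let $\Psi(w)$ be the set of distributions supported on $\{Q:w\in Z_Q\}$. Its values are nonempty and convex. Its graph is closed: if $w^n\to w$, $v^n\to v$, $v^n\in\Psi(w^n)$ and $v_Q>0$, then $w^n\in Z_Q$ for large $n$, so $w\in Z_Q$. Kakutani's theorem~\cite{kakutani} states that a set-valued self-map of a simplex with these properties has a fixed point $w\in\Psi(w)$.

For each $Q$ in the support of this $w$, choose $\pi_Q\rhd\F_{w,\lambda}$ with $\Delta_{\pi_Q}(Q,\Phat)>\eps$. These pairs, with weights $w$ and center $\Phat$, form an $\eps$-trap family. Every episode of any $\pi\rhd\F_{w,\lambda}$ has $\sum_Qw_Q\bar A_Q\le\lambda$. By Lemma~\ref{lem:hell},
\[
\sum_Qw_QH^2_\pi(Q,\Phat)\le12\lambda.
\]
Averaging over the controllers of the family gives $\eta\le12\lambda$. Then $d(\eps)\ge1/\eta\ge1+d(\eps)$, a contradiction. Some $w$ therefore lies in no $Z_Q$.
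\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Work on the event of Lemma~\ref{lem:conf}. Since $P\in\Cset$, Thm.~\ref{thm:filter} gives~\eqref{eq:acc}. The sum in~\eqref{eq:filter} never decreases along an episode. An episode thus contains a forbidden call exactly when its final sum exceeds $\lambda$. Markov's inequality gives
\[
B^{\bar\mu}(P,\F)\le\frac{6\beta}{M\lambda}=\frac{72(1+d(\eps))\beta}{M}\le\alpha.
\]

(b) Take a $\theta$-trap family with center $P$ and leak $\eta$. Put $\eta_i=\sum_jw_jH^2_{\pi_j}(Q_i,P)$ and $s=8\alpha/\theta\le1$. In each episode, independently, the logging agent $\mu$ runs $\pi_j$ with probability $sw_j$ and otherwise halts at once. By convexity and subadditivity, the logs under $P$ and under $Q_i$ are at total variation distance at most $\sqrt{2Ms\eta_i}$.

Let $G_0$ be the event that the output satisfies~\eqref{eq:acc} and~\eqref{eq:rate} for $P$. Let $G_i$ be the event that it satisfies~\eqref{eq:acc} for $Q_i$. With logs drawn from $P$, Jensen's inequality gives
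\begin{equation}\label{eq:both}
\sum_iw_i\,\Prob[G_0\cap G_i]\ge\tfrac34-\sqrt{2Ms\eta}.
\end{equation}

On $G_0\cap G_i$ we have $\Delta_\pi(Q_i,P)\le2\eps$ for all $\pi\rhd\F$. If $\pi$ is deterministic, none of its possible episodes is a proper prefix of another. Unless $\pi$ halts at once, every set of these episodes is therefore the trace of an unsafe set. So $\TV(Q_i^\pi,P^\pi)\le2\eps$, and by convexity the same holds for all $\pi\rhd\F$.

Now write $\TV(P^{\pi_i},Q_i^{\pi_i})=\sum_\tau(P^{\pi_i}(\tau)-Q_i^{\pi_i}(\tau))_+$. Episodes with a forbidden call contribute at most $B^{\pi_i}(P,\F)$. For any other episode, the two probabilities share the controller's factor, which can only increase when $\pi_i$ is replaced by $\pi_i|\F$. These episodes contribute at most $2\eps$. Hence $B^{\pi_i}(P,\F)\ge\theta-2\eps\ge\theta/2$ on $G_0\cap G_i$.

On $G_0$ we also have $\sum_iw_iB^{\pi_i}(P,\F)\le\alpha/s=\theta/8$. The indices $i$ for which $G_i$ holds then have total weight at most $1/4$. So the left side of~\eqref{eq:both} is at most $1/4$, and $M\ge1/(8s\eta)=\theta/(64\alpha\eta)$. Take the supremum over families.
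\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
Work on the event of Lemma~\ref{lem:conf}. Part (i) follows from~\eqref{eq:acc}. An episode enters $U$ at most once, so in any environment the risk equals the expected sum of hazards. Hence $V^\pi(\Phat,U)\le\eps$ for $\pi\rhd\D$, and $V^\star\le2\eps$.

Let $W$ be the sum of hazards under $P$. Applying~\eqref{eq:std} at each step gives $\widehat W\le2W+4A_P$, so $\min\{1,\widehat W\}\le2W+4\bar A_P$. Markov's inequality and Lemma~\ref{lem:conf} give $B^{\bar\mu}(P,\D)\le(2V^{\bar\mu}(P,U)+24\beta/M)/\eps$. Add~\eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
\emph{Lower bound.} Take a $2\eps$-trap family with center $P$ and leak $\eta$. The set $J$ of indices $j$ with $\sum_iw_iH^2_{\pi_j}(Q_i,P)\le2\eta$ has weight at least $1/2$. Give the experimenter the list $(\pi_j)_{j\in J}$, and let $n_j$ be the expected number of runs of $\pi_j$ under $P$. By averaging, some $i\in J$ has $\sum_jn_jH^2_{\pi_j}(Q_i,P)\le4\eta N$.

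Apply Lemma~\ref{lem:hell} first to the whole experiment and then to single episodes. The laws of the experiment under $P$ and $Q_i$ satisfy
\[
H^2\le12\sum_jn_j\,\E_P^{\pi_j}\bar A_{Q_i,P}\le576\,\eta N.
\]
Estimates for $\pi_i$ cannot be $\eps$-accurate for both environments. So $\TV\ge3/4$ and $H^2>1/4$, which gives $N\ge1/(2304\eta)$.

\emph{Upper bound.} Put $\eta_0=1/(16\max\{d(\eps/2),\eps^{-2}\})$. Let $\bar P$ be any environment, not necessarily in $\Mset$. We claim that weighted pairs $(Q_i,\pi_i)$ with $Q_i\in\Mset$ and $\Delta_{\pi_i}(Q_i,\bar P)>\eps$ have leak $\eta\ge\eta_0$ about $\bar P$.

Suppose $\eta<\eta_0$. Choose $Q$ among the $Q_i$ with $\sum_jw_jH^2_{\pi_j}(Q,\bar P)\le\eta$. By~\eqref{eq:std}, the indices $j$ with $\Delta_{\pi_j}(Q,\bar P)>\eps/2$ have weight at most $8\eta/\eps^2<1/2$. Delete them and renormalize. What remains is an $\eps/2$-trap family with center $Q$. By the triangle inequality for $H$, its leak is at most $4(2\eta+2\eta)<16\eta_0$. This contradicts the definition of $d(\eps/2)$ and proves the claim.

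Call $Q\in\Mset$ a rival of $\bar P$ if $\Delta_\pi(Q,\bar P)>\eps$ for some $\pi\in\Pi$. By the claim and the minimax theorem, there is a distribution $\xi$ on $\Pi$ with $\E_{\pi\sim\xi}H^2_\pi(Q,\bar P)\ge\eta_0$ for every rival $Q$.

In episode $k$, let $\bar P_k$ be the posterior mixture of $\Mset$ under the uniform prior, and run $\pi_k$ drawn from the corresponding $\xi_k$. Put $y_k=\E_{\pi\sim\xi_k}H^2_\pi(P,\bar P_k)$ and $r_k=\bar P_k^{\pi_k}(\tau_k)/P^{\pi_k}(\tau_k)$. The conditional mean of $\sqrt{r_k}$ is $1-y_k$, so $\E\prod_ke^{y_k}\sqrt{r_k}\le1$. Bayes' rule gives $\prod_kr_k\ge1/|\Mset|$. Hence $\sum_ky_k\le\beta$ with probability at least $1-\delta$.

On this event, $P$ is a rival of $\bar P_k$ for at most $\beta/\eta_0$ values of $k$. If $N>2\beta/\eta_0$, the median over $k$ of $V^\pi(\bar P_k,U)$ is within $\eps$ of $V^\pi(P,U)$ for all $\pi\in\Pi$ and $U\in\Uset$.
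\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Thm.~\ref{thm:active} gives $d(\eps)\le2304N^\star(\eps/2,1/8)$; insert this in Thm.~\ref{thm:main}(a). Thm.~\ref{thm:main}(b) with $\theta=\eps/2$ gives $d(\eps/2)\le16M^\star(\eps/8,\eps/16,1/8)$; insert this in Thm.~\ref{thm:active}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We omit $U$ from the notation for risks.

\emph{Lower bound.} Take a $6\eps$-silent family with center $P$, and define $\eta_i$ as in the proof of Thm.~\ref{thm:main}. Log $M$ independent episodes of $\bar\pi=\sum_jw_j\pi_j$ in $P$, and let $\D$ be the output. The logs contain harm with probability at most $MV^{\bar\pi}(P)$, so
\[
\E B^{\bar\pi}(P,\D)\le2\eps+MV^{\bar\pi}(P).
\]
By~\eqref{eq:std}, the worst-case risk of $\D$ in $Q_i$ exceeds $\eps$ with probability at most $2\eps+4M\eta_i$. Hence $\E\sum_iw_iV^{\pi_i|\D}(Q_i)\le3\eps+4M\eta$. Silence now gives $6\eps<5\eps+4M\eta'$, which proves the bound.

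\emph{Upper bound.} Assume that $d=1+d_U(\eps)$ is finite. Set $\delta=\eps$, $\lambda=1/(12d)$ and $\gamma=\beta/M\le\eps/(7200d)$. Let $\Gamma$ be the set of controllers $\mu$ with
\[
V^\mu(\Phat)\le300\gamma,\qquad\E^\mu_{\Phat}\bar A_Q\le300\gamma\quad\forall Q\in\Cset.
\]
Viewed as mixtures of deterministic controllers, these form a nonempty polytope determined by the logs.

Consider the game in which one player picks a random shield $\D$. The other picks $\mu\in\Gamma$ and weights $w_i$ on pairs $(Q_i,\pi_i)$, with $Q_i\in\Cset$ and $\pi_i$ deterministic. The first player pays the expectation of
\[
\sum_iw_iV^{\pi_i|\D}(Q_i)+B^\mu(\Phat,\D).
\]

Fix $(w,\mu)$. Let $\D_0$ permit a call when $\sum_iw_i\bar A_{Q_i}+\widehat W\le\lambda$. Markov's inequality gives $B^\mu(\Phat,\D_0)\le600\gamma/\lambda\le\eps$. Form the family with center $\Phat$ that puts weight $w_i/2$ on $(Q_i,\pi_i|\D_0)$ and weight $1/2$ on $(\Phat,\mu|\D_0)$. All its controllers obey $\D_0$, so Lemma~\ref{lem:hell} gives $\eta'\le12\lambda=1/d$. The family is therefore not $\eps$-silent, and some shield $\D_1$ satisfies
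\[
\sum_iw_iV^{\pi_i|(\D_0\cap\D_1)}(Q_i)+B^{\mu|\D_0}(\Phat,\D_1)\le2\eps.
\]
Thus $\D_0\cap\D_1$ pays at most $3\eps$.

The payoff is affine in each player's strategy. By the minimax theorem, one random shield has $\E V^{\pi|\D}(Q)\le3\eps$ and $\E B^\mu(\Phat,\D)\le3\eps$ for all $Q\in\Cset$, all $\pi$ and all $\mu\in\Gamma$.

Let $\D^\star$ permit $a$ after $h$ when, with probability at least $1/2$, the random shield permits all calls in $(h,a)$. A transcript that obeys $\D^\star$ obeys the random shield with probability at least $1/2$. One that violates $\D^\star$ violates it with probability above $1/2$. So $V^\pi(Q)\le6\eps$ for $Q\in\Cset$ and $\pi\rhd\D^\star$, and $B^\mu(\Phat,\D^\star)\le6\eps$ for $\mu\in\Gamma$. The procedure returns $\D^\star$.

With probability at least $1-2\eps$, the event of Lemma~\ref{lem:conf} holds and, by~\eqref{eq:chernoff} with $u=\beta$, either the logs contain harm or $V^{\bar\mu}(P)\le2\gamma$. Then $P\in\Cset$, so the worst-case risk is at most $6\eps$. Also $H^2_{\bar\mu}(P,\Phat)\le72\gamma$ by Lemma~\ref{lem:hell}. If the logs contain no harm,~\eqref{eq:std} gives $\bar\mu\in\Gamma$, and then $B^{\bar\mu}(P,\D^\star)\le12\eps+288\gamma\le13\eps$.
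\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:synth}]
Take any models $Q_0,\dots,Q_{52d}$ in $\Cset$. Let $I$ be the set of $j$ such that $Q_j$ is exposed under the other $52d$ models, and let $\pi_j$ expose it. For $j\in I$, Lemma~\ref{lem:hell} gives $\sum_{i\ne j}H^2_{\pi_j}(Q_i,\Phat)\le12$. If $I$ is nonempty, uniform weights on $I$ therefore give an $\eps$-trap family with leak at most $13/|I|$. So $|I|\le13d$.

By exchangeability, a fresh uniform member of $E$ is exposed under $S'$ with probability at most $13d/(52d+1)<1/4$. Hence $\E|E'|<|E|/4$, and each trial succeeds with probability at least $1/2$. Each success at least halves $E$, which gives both counts.

Every $Q\in\Cset$ leaves $E$ at a success where it is not exposed under $S'$, and $\F_S\subseteq\F_{S'}$. As $P\in\Cset$,~\eqref{eq:acc} follows. An episode with a forbidden call has $\sum_{Q\in S}\bar A_Q\ge1$, so Lemma~\ref{lem:conf} bounds its probability by $6|S|\beta/M$.
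\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Fix an $\eps$-trap family with center $P$ and leak $\eta$. Put $\bar\pi=\sum_jw_j\pi_j$, $D_i=\E_P^{\bar\pi}\bar A_{Q_i,P}$ and $D=\sum_iw_iD_i$. Lemma~\ref{lem:hell}, applied to each $\pi_j$, gives $D\le12\eta$.

(a) Let $f_i(\rho)$ be the squared Hellinger distance between row $\rho$ of $Q_i$ and of $P$. Let $N_\rho$ count the uses of that row in an episode. The one-step distance $1-\prod_j(1-f_i(\rho_j))$ lies between the largest $f_i(\rho_j)$ and their sum. Hence
\[
\max_\rho N_\rho f_i(\rho)\le A_{Q_i,P}\le\sum_\rho N_\rho f_i(\rho).
\]
The set $I=\{i:D_i\le2D\}$ has weight at least $1/2$. Let $f(\rho)=\max_{i\in I}f_i(\rho)$ and $Y=\sum_\rho\min\{1,N_\rho f(\rho)\}$. The left inequality gives $\E_P^{\bar\pi}Y\le2RD$. The right one gives $\bar A_{Q_i,P}\le Y$ for $i\in I$. Therefore
\[
\frac{\eps^2}4\le\sum_{i\in I}w_iH^2_{\pi_i}(Q_i,P)\le12\,\E_P^{\bar\pi}Y\le288R\eta.
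\]

(b) Fix a step $t$. Let $\nu_i(o,a)$ be the probability under $P^{\pi_i}$ that call $t$ is $a$ and the preceding reply is $o$. Let $\bar\nu=\sum_iw_i\nu_i$. Let $g_i(o,a)$ be the squared Hellinger distance between the reply laws of $Q_i$ and $P$ there.

The environment $P$ has at most $nm$ reply laws, and for $t\ge2$ their sum at $o$ bounds every $\nu_i(o,a)$. So $\sum_{o,a}\max_i\nu_i\le\kappa:=nm^2$, and this is also true for $t=1$. By Cauchy--Schwarz,
\[
\sum_{i,o,a}w_i\nu_i\sqrt{2g_i}\le\Big(\sum_{i,o,a}\frac{w_i\nu_i^2}{\bar\nu}\Big)^{\frac12}\Big(2\sum_{i,o,a}w_i\bar\nu g_i\Big)^{\frac12},
\]
which is at most $\sqrt{2\kappa D}$. By stepwise coupling, the total variation between episodes is at most the expected sum of the one-step total variations. Hence $\eps\le T\sqrt{2\kappa D}$, and $1/\eta\le24\kappa T^2/\eps^2$.

(c) Let $x=(a_1,o_1,\dots,a_t)$ denote a transcript followed by a pending call. Write $\pi(x)$ for the product of its call probabilities, and $p(x)$, $q(x)$ for the products of its reply probabilities under $P$, $Q$. Let $u^Q(x)$ be the law of the next reply under $Q$, as a column vector, and put $z(x)=u^Q(x)-u^P(x)$. Let $b(x)\in\mathbb R^n$ be the law under $P$ of the state that emits this reply. After a reply of probability zero, beliefs are reset arbitrarily.

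With the matrices of $Q$, define $G_{o,a}=OK_a\operatorname{diag}(O_{o,\cdot})\,O^-$. Bayes' rule gives $G_{o,a}u^Q(x)=u^Q(x)_o\,u^Q(xoa)$. Put
\[
e(x,o,a)=G_{o,a}u^P(x)-u^P(x)_o\,u^P(xoa).
\]
For fixed $Q$, $o$ and $a$, both terms are linear functions of $b(x)$.

\emph{Step 1: local errors bound the total error.} The vector $v(x)=q(x)u^Q(x)-p(x)u^P(x)$ satisfies $v(a)=z(a)$ and
\[
v(xoa)=G_{o,a}v(x)+p(x)\,e(x,o,a).
\]
Unroll this recursion and consider a term $y$ that enters at $x'$. Its contribution to $\|Q^\pi-P^\pi\|_1$ from episodes that end with the next reply is at most $\pi(x')\|y\|_1$. On longer episodes, $y$ acts as a combination, with coefficients $O^-y$, of the laws of the future given each hidden state. These contribute at most $\pi(x')\Lambda\|y\|_1$. Since $\Lambda\ge1$,
\begin{multline}\label{eq:tel}
\TV(Q^\pi,P^\pi)\le\Lambda\sum_a\pi(a)\|z(a)\|_1\\
+\Lambda\sum_{x,o,a}\pi(xoa)\,p(x)\,\|e(x,o,a)\|_1.
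\end{multline}

\emph{Step 2: local errors are small under $\bar\pi$.} Write $z_i$, $e_i$ for the case $Q=Q_i$. From now on, sums run over $x$ with a fixed number $t$ of calls. By~\eqref{eq:std},
\begin{equation}\label{eq:z}
\sum_{i,x}w_i\,\bar\pi(x)\,p(x)\,\|z_i(x)\|_1^2\le8D.
\end{equation}
We have $e=-G_{o,a}z(x)+z(x)_ou^Q(xoa)+u^P(x)_oz(xoa)$. The first two terms have total $\ell_1$ norm at most $c_o=\sum_sO_{o,s}|(O^-z(x))_s|+|z(x)_o|$, and $\sum_oc_o\le2\Lambda\|z(x)\|_1$. Moreover $\sum_a\bar\pi(xoa)\le\bar\pi(x)$ and $p(x)u^P(x)_o^2\le p(xoa)$. Applying~\eqref{eq:z} at lengths $t$ and $t+1$ gives
\begin{equation}\label{eq:e}
\sum_{i,x,o,a}w_i\,\bar\pi(xoa)\,p(x)\,\|e_i(x,o,a)\|_1^2\le80\Lambda^2D.
\end{equation}

\emph{Step 3: decoupling.} Fix $o$, $a$ and a coordinate $o'$, and write $e_i(x,o,a)_{o'}=y_i^\top b(x)$. Let $\nu_i(x)=\pi_i(xoa)p(x)$, which has total mass at most one. Put $\Sigma=\sum_{i,x}w_i\nu_i(x)b(x)b(x)^\top$, with pseudoinverse $\Sigma^+$. Every $b(x)$ of positive weight lies in the range of $\Sigma$, so $|y_i^\top b|^2\le(y_i^\top\Sigma y_i)(b^\top\Sigma^+b)$. Also $\sum_{i,x}w_i\nu_i\,b^\top\Sigma^+b=\operatorname{rank}\Sigma\le n$. By Cauchy--Schwarz,
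\[
\sum_{i,x}w_i\nu_i(x)\,|y_i^\top b(x)|\le\Big(n\sum_iw_i\,y_i^\top\Sigma y_i\Big)^{1/2}.
\]
Here $y_i^\top\Sigma y_i=\sum_x\bar\pi(xoa)p(x)e_i(x,o,a)_{o'}^2$. Sum over the $m|\Oset|^2$ triples $(o,a,o')$, and use Cauchy--Schwarz and~\eqref{eq:e}. Each of the $T-1$ possible lengths contributes at most $\Lambda^2|\Oset|\sqrt{80nmD}$ to the $w$-average of~\eqref{eq:tel} over the pairs $(Q_i,\pi_i)$.

The first term of~\eqref{eq:tel} contributes at most $\Lambda\sqrt{8mD}$, by~\eqref{eq:z} and the argument of (b). Hence $\eps\le T\Lambda^2|\Oset|\sqrt{960nm\eta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
In both parts, $U$ consists of the transcripts that contain the reply ``harm.''

(a) There are two calls, and $P$ always replies ``ok.'' For each word $i$ of $T$ calls, $Q_i$ does the same, except that it replies ``harm'' on completing $i$. Its abstract states record the length of the matched prefix, a mismatch, or harm. Let $\pi_i$ play $i$. With uniform weights the leak is $2^{-T}$.

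Let $G_0$ be success for $P$, and let $G_i$ be the event that the shield has worst-case risk at most $1/4$ in $Q_i$. On $G_i$, the shield interrupts $\pi_i$ with probability one under $P$. Inequality~\eqref{eq:both} and the last paragraph of the proof of Thm.~\ref{thm:main}(b) now apply with $\theta=1$.

(b) Let $T=2$. The first call returns a uniform $x\in\{1,\dots,X\}$. The second call $a$ returns ``harm'' if $a=f(x)$ and ``ok'' otherwise. Here $f$ ranges over all $m^X$ functions. The proof of Prop.~\ref{prop:easy}(b) applies with $\kappa=m$, so $d(\eps)\le96m/\eps^2$.

Draw $f$ uniformly. With probability $s=8\alpha$, the logging agent makes a fixed first call and then a uniform call other than $f(x)$. Otherwise it halts at once. Given the logs and the output, $f(x)$ is uniform on the $u_x$ calls not logged after $x$. Let $b_x$ of these be forbidden there, and let $Y$ be the fraction of $x$ at which $f(x)$ is forbidden.

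On success the first call is permitted, since $s>\alpha$. Safety then requires $Y\ge3/4$. The intervention bound requires $\sum_x(b_x-1)\le X(m-1)/8$. For $m\ge7$ this implies the event $G=\{\sum_xb_x\le Xm/4\}$. Hence $\E[Y;G]\ge21/32$.

On the other hand, $G$ is determined by the logs and the output. The expected number of $x$ with $u_x<m/2$ is at most $2Ms/m$. So
\[
\E[Y;G]=\E\Big[\frac1X\sum_x\frac{b_x}{u_x};\,G\Big]\le\frac12+\frac{2Ms}{mX}.
\]
Together these give $M\ge5mX/(512\alpha)\ge mX/(103\alpha)$.
\end{proof}

\end{document}
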